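\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bn}{\mathbf{n}}
\newtheorem{dfn}{Definition}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Adversarial guesswork of group codes\\ over equiangular pure-state channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adversarial guesswork of a family of covariant classical-quantum
channels of unbounded dimension: arbitrary group codes whose letters are sent as
pure states with a common overlap $c\in(0,1)$. Let $\lambda$ be the weight
enumerator of the code at $c$. For a fixed alphabet and overlap, and uniformly in
the code as $\lambda\to\infty$, we prove that the optimal $\rho$-th moment of the
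number of queries is asymptotic to
$(\rho-1)^{\rho-1}(\lambda\sin(\pi/\rho)/\pi)^\rho$ for every $\rho>1$, and that
$(1+o(1))\lambda$ queries are necessary and sufficient to succeed with certainty.
For binary linear codes, $2^k$ queries suffice if and only if $\lambda\le2^k$. In
the qubit case, we obtain the exponent of every positive moment for many uses of
a channel with two pure states. Entangled measurements improve this exponent
exactly when $\rho>1$, and, unlike its classical counterpart, it is not convex in
$\rho$.
\end{abstract}

\section{Introduction}

Consider first the guessing game without side
information~\cite{Mas94,Ari96}. Alice picks a message, say a string of $100$
bits. Bob proposes strings one after the other until he names hers, and pays a
cost that grows with the number of proposals. If the cost is the $\rho$-th power
of that number, then $\rho=1$ measures his average effort, while a large $\rho$
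measures his effort in the unluckiest rounds.

Suppose now that Bob also receives quantum side
information~\cite{CCWF15,HKDW22}: each bit reaches him as one of two pure states
with overlap $1/2$. He can measure every qubit unambiguously, which reveals about
half of the bits. Occasionally it reveals none, and he may then need all $2^{100}$
queries. No separable measurement removes this risk. We will see that an
entangled measurement guarantees success within $2^{59}$ queries, and that no
measurement guarantees it within $2^{58}$.

How well can Bob do in general, if Alice chooses her message so as to hinder him?
Avirmed, Niinomi, and Dall'Arno~\cite{AND23} introduced this adversarial
guesswork. Building on Refs.~\cite{DBK22,Dal23}, they computed it for highly
symmetric qubit channels, and left symmetric channels in arbitrary dimension as
an open problem. For many uses of a classical channel, Ar{\i}kan~\cite{Ari96}
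found the exponent of every moment. With quantum side information, Hanson,
Katariya, Datta, and Wilde~\cite{HKDW22} gave a regularized expression and
single-letter bounds for the exponent of the first moment.

The closest earlier results concern short lists that are certain to contain the
message. That entangled measurements help to exclude product states goes back to
Pusey, Barrett, and Rudolph~\cite{PBR12}. For $N$ qubits, each in one of two
states with overlap $c$, Crickmore et al.~\cite{CPR20} showed that the least
\emph{average} list size, $(1+c)^N$, is attained by individual measurements, and
they found optimal measurements for $N=2$. In the language of coherence theory,
Yue and Chitambar~\cite{YC19} showed that lists of size two can be
\emph{guaranteed} when $(1+c)^N\le2$, and left the case $c>\sqrt2-1$ open. Dalai,
Girardi, and Lami~\cite{DGL26} bound the rates of codes that admit lists of a
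fixed size. Buzet and Chailloux~\cite{BC25} give a linear program for
measurements that reveal parities without error.

In this work, after fixing the notation in Section~\ref{sec:form}, we treat every
group code whose letters are sent as pure states with a common overlap
$c\in(0,1)$ (Section~\ref{sec:arbitrary}). For any channel and any measurement,
the law of the number of queries has R\'enyi entropy of order $1/2$ at least
$\ln\lambda$, where $\lambda$ is a sum of fidelities (Lemma~\ref{lmm:width}). Our
main result is that, for these codes and on the scale of $\lambda$, this is
asymptotically the only constraint (Theorem~\ref{thm:main}). For fixed alphabet
and overlap, it gives the guesswork in closed form as $\lambda\to\infty$ for a
class of convex costs that includes all moments $\rho>1$
(Theorem~\ref{thm:closed}). If the alphabet size is a prime power, we also obtain
an exact finite-length threshold for guaranteed success
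(Theorem~\ref{thm:exact}).

We then turn to many uses of a channel with two pure states
(Section~\ref{sec:qubit}). We determine the exponent of every positive moment,
both for arbitrary and for separable measurements (Theorem~\ref{thm:qubit}). The
two exponents agree for $\rho\le1$ and differ for $\rho>1$. At $\rho=1$, entangled
measurements still gain a factor of order at least $\sqrt N$.
Section~\ref{sec:conclusion} discusses the limits of these results.

\section{Formalization}
\label{sec:form}

A classical-quantum (c-q) channel $\bs$ assigns a finite-dimensional state
$\bs(m)$ to each message $m$ in a finite set $\M$. A numbering is a bijection
$\bn:\{1,\dots,|\M|\}\to\M$. Bob performs a numbering-valued measurement $\bp$ and
queries in the order that it returns; sequential strategies are no more
powerful~\cite{HKDW22}.

A cost function is a nondecreasing map $\gamma:[0,\infty)\to[0,\infty)$. The cost
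at message $m$ and the adversarial guesswork are given by
\begin{align*}
G^\gamma(m,\bs,\bp)&:=\sum_{\bn}\Tr[\bp(\bn)\bs(m)]\,\gamma(\bn^{-1}(m)),\\
G^\gamma(\bs)&:=\min_{\bp}\max_{m\in\M}G^\gamma(m,\bs,\bp).
\end{align*}
This is the minimax guesswork of Ref.~\cite{AND23}, shown there to equal the
maximin one. We write $G_\rho(\bs)$ when $\gamma(t)=t^\rho$. We denote by $L(\bs)$
the least number of queries within which some measurement succeeds with certainty
on every message.

For a uniformly random message, the number of queries has law
\begin{align*}
q_{\bp}(t):=\frac1{|\M|}\sum_{\bn}\Tr[\bp(\bn)\bs(\bn(t))],
\end{align*}
so that $G^\gamma(\bs)\ge\min_{\bp}\sum_tq_{\bp}(t)\gamma(t)$. The \emph{width} of
a probability distribution $q$ and the \emph{total fidelity} of $\bs$ are given by
\begin{align*}
W(q):=\Big(\sum_t\sqrt{q(t)}\Big)^2,\qquad
\lambda:=\frac1{|\M|}\sum_{m,m'}\Big\|\sqrt{\bs(m)}\sqrt{\bs(m')}\Big\|_1 .
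\end{align*}
The width is at most the size of the support, with equality for uniform
distributions.

\begin{dfn}[Coded channel]
For any nontrivial finite group $\A$ and any $c\in(0,1)$, let
$(\phi_a)_{a\in\A}$ be unit vectors with $\langle\phi_a|\phi_{a'}\rangle=c$ for
$a\ne a'$. An $(\A,c)$-coded channel is given by a length $N$, a subgroup $\M$ of
$\A^N$, and the pure states $\bs(m)=|\psi_m\rangle\langle\psi_m|$, where
$\psi_m:=\phi_{m_1}\otimes\dots\otimes\phi_{m_N}$.
\end{dfn}

The states of a coded channel span a space of dimension $|\M|$, and the group $\M$
permutes them transitively by unitaries. Its total fidelity is the weight
enumerator
\begin{align*}
\lambda=\sum_{m\in\M}c^{|m|},
\end{align*}
where $|m|$ counts the entries of $m$ other than the identity. After a choice of
phase, any two distinct nonorthogonal pure states give an example with $|\A|=2$,
for any binary linear code. Pulse-position modulation of coherent light gives
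examples with any $|\A|$.

\section{Main results}

\subsection{Arbitrary dimensional case}
\label{sec:arbitrary}

We begin with a constraint that holds for all channels. It extends to arbitrary
laws the bound on list sizes found in Refs.~\cite{CPR20,YC19}.

\begin{lmm}[Width]
\label{lmm:width}
For any c-q channel $\bs$ and any numbering-valued measurement $\bp$, one has
$W(q_{\bp})\ge\lambda$.
\end{lmm}

\begin{proof}
Put $x(\bn,m):=\sqrt{\Tr[\bp(\bn)\bs(m)]}$. Measuring does not decrease the
fidelity~\cite{FC95}, that is,
$\|\sqrt{\bs(m)}\sqrt{\bs(m')}\|_1\le\sum_{\bn}x(\bn,m)x(\bn,m')$. Summing over
$m,m'$ and using Minkowski's inequality gives
\begin{align*}
\lambda\le\frac1{|\M|}\sum_{\bn}\Big(\sum_tx(\bn,\bn(t))\Big)^2
\le\Big(\sum_t\sqrt{q_{\bp}(t)}\Big)^2 .
\end{align*}
\end{proof}

To build measurements for a coded channel, we use their standard correspondence
with decompositions of the Gram matrix
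$\Gamma(m,m'):=\langle\psi_m|\psi_{m'}\rangle$. Call \emph{scheme} a finite family
of vectors $v_i\in\mathbb{C}^{\M}$, each with a numbering $\bn_i$. Its
\emph{kernel} and its \emph{cost} at $m$ are
\begin{align*}
\sum_iv_iv_i^\dagger\qquad\text{and}\qquad
\sum_i|v_i(m)|^2\,\gamma(\bn_i^{-1}(m)).
\end{align*}
Schemes can be combined with weights $w\ge0$, by multiplying their vectors by
$\sqrt w$ and taking the union. Kernels and costs then combine linearly.

A scheme with kernel $\Gamma$ defines a measurement with the same costs. Indeed,
$\psi_m\mapsto\sum_i\overline{v_i(m)}|i\rangle$ preserves inner products, so Bob
can apply this isometry, measure $i$, and use $\bn_i$. Conversely, splitting the
effects of a measurement into rank-one terms $|\chi_i\rangle\langle\chi_i|$ gives
a scheme $v_i(m):=\langle\psi_m|\chi_i\rangle$ with kernel $\Gamma$ and the same
costs.

For any subgroup $H$ of $\M$, let $\Pi_H(m,m')$ be $1$ if $m^{-1}m'\in H$ and $0$
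otherwise. This is the kernel of the \emph{flat scheme} of $H$, which consists of
the indicators of the left cosets of $H$, each with a numbering that lists that
coset first. Its cost is at most $\gamma(|H|)$ at every message.

Let $S\subseteq\{1,\dots,N\}$ contain each position independently with probability
$c$, and let $P$ be its law. Let $H(S)$ be the subgroup of codewords that equal
the identity outside $S$, and put $b(S):=|H(S)|$. Since $\Gamma(m,m')$ is the
probability that $S$ contains all the positions where $m$ and $m'$ differ, one has
\begin{align}
\label{eq:erasure}
\Gamma=\sum_SP(S)\,\Pi_{H(S)},\qquad \lambda=\E\,b(S).
\end{align}
This describes the unambiguous measurement of each letter: $S$ is the set of
erased positions and $b(S)$ is the size of Bob's list. Our plan is to merge each
rare long list coherently with short ones. The next three lemmas provide the
merging, the pairing, and the supply of short lists.

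The first lemma adapts to nested subgroups the symmetrization used in
Ref.~\cite{TH00} for isotropic states.

\begin{lmm}[Merging]
\label{lmm:merge}
For any subgroups $H'\subsetneq H$ of $\M$, of orders $b'$ and $b$, and any
probability distribution $q$ on $\{1,\dots,b\}$, there exist $\ell\in[W(q),b]$ and
a scheme with kernel
\begin{align}
\label{eq:merge}
\frac{\ell-b'}{b-b'}\,\Pi_H+\frac{b-\ell}{b-b'}\,\Pi_{H'}
\end{align}
whose cost is at most $\sum_tq(t)\,\gamma(b'\lceil t/b'\rceil)$, for every message
and every cost function $\gamma$. If $q$ is uniform on $\{1,\dots,T\}$ and $b'$
divides $T$, then $\ell=T$.
\end{lmm}

\begin{proof}
Put $r:=b/b'$. For $1\le i\le r$, let $a_i\ge0$ be such that $a_i^2$ is the
$q$-probability of $\lceil t/b'\rceil=i$, and put $\ell:=b'(\sum_ia_i)^2$. The
Cauchy--Schwarz inequality gives $W(q)\le\ell\le b$, and $\ell=T$ in the uniform
case.

For each left coset of $H$, and each of the $r!$ orderings $(C_1,\dots,C_r)$ of
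the left cosets of $H'$ in it, take the vector that equals $a_i/\sqrt{(r-1)!}$ on
$C_i$ and vanishes elsewhere. Its numbering lists $C_1$ first, then $C_2$, and so
on.

Consider the entry $(m,m')$ of the kernel. It equals $\sum_ia_i^2=1$ if $m,m'$ lie
in the same coset of $H'$, and $0$ if they lie in different cosets of $H$. In the
remaining case it equals
\begin{align*}
\frac{(r-2)!}{(r-1)!}\sum_{i\ne j}a_ia_j=\frac{\ell/b'-1}{r-1}
=\frac{\ell-b'}{b-b'} .
\end{align*}
This proves Eq.~\eqref{eq:merge}. A given message lies in $C_i$ for $(r-1)!$
orderings, and is then found within $ib'$ queries. Hence its cost is at most
$\sum_ia_i^2\gamma(ib')$.
\end{proof}

Merging needs nested subgroups. The second lemma pairs sets with long lists and
sets with short lists in a nested way, whatever the code.

\begin{lmm}[Pairing]
\label{lmm:pair}
For any nonzero functions $f,g\ge0$ of $S$, with $f$ nondecreasing and $g$
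nonincreasing under inclusion, there exists a probability distribution
$\kappa(S',S)$, supported on pairs $S'\subseteq S$, with marginals
$P(S')g(S')/\E g$ and $P(S)f(S)/\E f$.
\end{lmm}

\begin{proof}
Harris' inequality~\cite{Har60} states that nondecreasing functions are
nonnegatively correlated under a product measure. Thus
$\E[hg]/\E g\le\E h\le\E[hf]/\E f$ for every nondecreasing $h$. By Strassen's
theorem~\cite{Str65}, two laws on a finite partially ordered set whose
expectations of all nondecreasing functions are ordered in this way admit a
coupling supported on ordered pairs.
\end{proof}

The third lemma shows that the typical list is polynomially shorter than the
average one, again whatever the code. Its proof is a Hellinger-affinity argument
in the manner of Kakutani~\cite{Kak48}. Let
\begin{align*}
\theta:=\frac{1-c+\sqrt2\,c}{\sqrt{1+c}}<1,\qquad
\eta:=\frac{\ln(1/\theta)}{\ln|\A|},\qquad
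\varepsilon:=\frac{2\eta}{5+2\eta}\in(0,1).
\end{align*}
These constants depend only on $|\A|$ and $c$.

\begin{lmm}[Short lists]
\label{lmm:short}
For any $(\A,c)$-coded channel, one has $\E\,b(S)^{1/2+\eta}\le\lambda^{1/2}$, and
consequently $P[\,b(S)>\lambda^{1-\varepsilon}]\le\lambda^{-2\varepsilon}$.
\end{lmm}

\begin{proof}
Put $S_j:=S\cap\{1,\dots,j\}$ and $Z_j:=\E[b(S)\,|\,S_j]$, so that $Z_0=\lambda$
and $Z_N=b(S)$. Call position $j$ \emph{active} if
$b(S_{j-1}\cup\{j\})>b(S_{j-1})$. This property depends only on $S_{j-1}$. Let
$k_j$ count the active positions up to $j$.

The group $H(S_{j-1})$ is the kernel of the $j$-th coordinate map on
$H(S_{j-1}\cup\{j\})$. Hence $b(S_j)/b(S_{j-1})$ is at most $|\A|$, and it equals
$1$ unless $j$ is active. Since $b(\emptyset)=1$, one has
\begin{align}
\label{eq:active}
b(S)\le|\A|^{k_N}.
\end{align}

Given $S_{j-1}$, the variable $Z_j$ takes a value $Z^+$ if $j\in S$ and a value
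$Z^-\le Z^+$ otherwise. Suppose that $j$ is active. Then some codeword supported
on $S_{j-1}\cup\{j\}$ is nontrivial at $j$. For every
$U\subseteq\{j+1,\dots,N\}$, the subgroup $H(S_{j-1}\cup U)$ of
$H(S_{j-1}\cup\{j\}\cup U)$ is therefore proper, so its index is at least two.
Averaging over $U$ gives $Z^+\ge2Z^-$.

With $x:=\sqrt{Z^+/Z^-}$, one has
\begin{align*}
\E\big[\sqrt{Z_j}\,\big|\,S_{j-1}\big]
=\frac{1-c+cx}{\sqrt{1-c+cx^2}}\,\sqrt{Z_{j-1}} .
\end{align*}
The derivative of the fraction has the sign of $1-x$. The fraction is thus at most
$1$ in all cases, and at most $\theta$ if $j$ is active. It follows that
$\theta^{-k_j}\sqrt{Z_j}$ is a supermartingale. By Eq.~\eqref{eq:active},
$\theta^{-k_N}\ge b(S)^\eta$, which proves the first claim. The second follows from
Markov's inequality, because
$\frac12-(1-\varepsilon)(\frac12+\eta)=-2\varepsilon$.
\end{proof}

We can now prove the converse of Lemma~\ref{lmm:width}. Bob can do as well as any
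law whose width slightly exceeds $\lambda$, up to a shift by $o(\lambda)$ queries
and an event of small probability.

\begin{thm}[Achievability]
\label{thm:main}
For any $(\A,c)$-coded channel $\bs$ and any probability distribution $q$ on
$\{1,\dots,T\}$ such that
\begin{align}
\label{eq:hyp}
\big(1-\lambda^{-2\varepsilon}\big)\big(W(q)-\lambda^{1-\varepsilon}\big)\ge\lambda,
\end{align}
there exists a measurement $\bp$ such that, for every message $m$ and every cost
function $\gamma$,
\begin{align*}
G^\gamma(m,\bs,\bp)\le\sum_tq(t)\,\gamma\big(t+\lambda^{1-\varepsilon}\big)
+\lambda^{-2\varepsilon}\gamma(T).
\end{align*}
\end{thm}

\begin{proof}
Put $B:=\lambda^{1-\varepsilon}$. Since $\lambda\ge1$, Eq.~\eqref{eq:hyp} gives
$1\le B<W(q)\le T$. Call $S$ \emph{short} if $b(S)\le B$, \emph{long} if
$b(S)\ge T$, and \emph{intermediate} otherwise.

Suppose first that long sets exist. Apply Lemma~\ref{lmm:pair} with $g$ the
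indicator of the short sets, and with $f$ equal to $b$ on the long sets and zero
elsewhere. Note that $\E f\le\lambda$ by Eq.~\eqref{eq:erasure}, and that
$\E g\ge1-\lambda^{-2\varepsilon}$ by Lemma~\ref{lmm:short}.

For each pair $(S',S)$ in the support of $\kappa$, write $b':=b(S')$ and
$b:=b(S)$. Take the scheme of Lemma~\ref{lmm:merge} for $H(S')\subsetneq H(S)$ and
$q$, and give it the weight
\begin{align*}
\kappa(S',S)\,\frac{\E f}{b}\,\frac{b-b'}{\ell-b'} .
\end{align*}
This is well defined, since $\ell-b'\ge W(q)-B>0$. By Eq.~\eqref{eq:merge}, the
total coefficient that these schemes assign to the term $\Pi_{H(S)}$ of a long set
$S$ is
\begin{align*}
\sum_{S'}\kappa(S',S)\,\frac{\E f}{b(S)}=P(S).
\end{align*}
The total coefficient that they assign to the term of a short set $S'$ is
\begin{align*}
\sum_S\kappa(S',S)\,\frac{\E f}{\ell-b'}\,\frac{b-\ell}{b}
\le\frac{P(S')}{\E g}\,\frac{\lambda}{W(q)-B}\le P(S'),
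\end{align*}
where the last step is Eq.~\eqref{eq:hyp}.

What remains of Eq.~\eqref{eq:erasure} is therefore a nonnegative combination of
terms of short and intermediate sets, and we realize it with flat schemes. If
there are no long sets, we realize all of Eq.~\eqref{eq:erasure} in this way.

The combined scheme has kernel $\Gamma$, so it defines a measurement. All the
kernels involved have unit diagonal, so the weights sum to one. The merged schemes
and the flat schemes of short sets each cost at most $\sum_tq(t)\gamma(t+B)$. The
flat schemes of intermediate sets cost at most $\gamma(T)$, and their total weight
is at most $\lambda^{-2\varepsilon}$.
\end{proof}

The optimization over measurements is thus reduced to an optimization over laws of
given width. The latter is a classical problem, solved by the Cauchy--Schwarz
argument for Carlson's inequality~\cite{Car34}; see Ref.~\cite{Rio22} for
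inequalities of this kind in classical guessing.

\begin{thm}[Closed form]
\label{thm:closed}
For any nontrivial finite group $\A$ and any $c\in(0,1)$, the following hold as
$\lambda\to\infty$, uniformly over all $(\A,c)$-coded channels $\bs$.
\begin{enumerate}
\item For any convex, strictly increasing cost function $\gamma$ with
$\gamma(0)=0$ and $\int_1^\infty du/\gamma(u)<\infty$,
\begin{align*}
G^{\gamma(\cdot/\lambda)}(\bs)\longrightarrow
\max_{\mu>0}\left[\Big(\int_0^\infty\frac{du}{\gamma(u)+\mu}\Big)^{-1}-\mu\right].
\end{align*}
In particular, for any $\rho>1$,
\begin{align*}
G_\rho(\bs)=(C_\rho+o(1))\,\lambda^\rho,\qquad
C_\rho:=(\rho-1)^{\rho-1}\Big(\frac{\sin(\pi/\rho)}{\pi}\Big)^{\rho}.
\end{align*}
\item One has $\lambda\le L(\bs)\le\lambda+O(\lambda^{1-\varepsilon})$.
\item One has $\lambda/(1+\ln|\M|)\le G_1(\bs)\le O(\lambda/\ln\lambda)$.
\end{enumerate}
\end{thm}

\begin{proof}
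We start with the first item. For $\mu>0$ put
\begin{align*}
I(\mu):=\int_0^\infty\frac{du}{\gamma(u)+\mu},\qquad
J(\mu):=\int_0^\infty\frac{du}{(\gamma(u)+\mu)^2}.
\end{align*}
Both are finite and continuous. For any measurement, Lemma~\ref{lmm:width} and the
Cauchy--Schwarz inequality give
\begin{align*}
\lambda\le\Big(\mu+\sum_tq_{\bp}(t)\gamma(t/\lambda)\Big)
\sum_{t\ge1}\frac1{\gamma(t/\lambda)+\mu}.
\end{align*}
The last sum is at most $\lambda I(\mu)$. Hence, for every $\mu>0$,
\begin{align}
\label{eq:lower}
G^{\gamma(\cdot/\lambda)}(\bs)\ge1/I(\mu)-\mu .
\end{align}

For the upper bound, consider the probability density
$f_\mu:=(\gamma+\mu)^{-2}/J(\mu)$. It satisfies
\begin{align*}
\Big(\int\sqrt{f_\mu}\Big)^2=\frac{I(\mu)^2}{J(\mu)},\qquad
\int\gamma f_\mu=\frac{I(\mu)}{J(\mu)}-\mu .
\end{align*}
As $\mu\to\infty$, one has $I^2/J\ge\mu I\to\infty$. As $\mu\to0$, one has
$J\to\infty$, because $\gamma(u)\le u\gamma(1)$ on $[0,1]$. Since
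$I\le\sqrt{aJ}+\int_a^\infty du/\gamma(u)$ for every $a>0$, it follows that
$I^2/J\to0$ as $\mu\to0$. The equation $I^2=J$ therefore has a largest root
$\mu_0$, and $I^2>J$ beyond it.

Fix $\mu>\mu_0$, and let $f$ be $f_\mu$ conditioned on $[0,R]$. For $R$ large,
$\int\sqrt f>1$. Moreover $\int\gamma f\le\int\gamma f_\mu$, since $\gamma$ is
increasing. Put
\begin{align*}
q(t):=\int_{(t-1)/\lambda}^{t/\lambda}f,\qquad 1\le t\le T:=\lceil R\lambda\rceil .
\end{align*}
The Cauchy--Schwarz inequality gives $W(q)\ge\lambda(\int\sqrt f)^2$, so
Eq.~\eqref{eq:hyp} holds for large $\lambda$. Theorem~\ref{thm:main} yields
\begin{align*}
G^{\gamma(\cdot/\lambda)}(\bs)\le
\int_0^R\gamma\big(u+\lambda^{-1}+\lambda^{-\varepsilon}\big)f(u)\,du
+\lambda^{-2\varepsilon}\gamma(R+1).
\end{align*}
The right-hand side depends on the code only through $\lambda$, and it tends to
$\int\gamma f$. Letting $\mu$ decrease to $\mu_0$ shows that the upper limit is at
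most $1/I(\mu_0)-\mu_0$. Together with Eq.~\eqref{eq:lower}, this proves the
convergence and shows that the maximum is attained at $\mu_0$.

For $\gamma(u)=u^\rho$, one has $1/I(\mu)=\mu^{1-1/\rho}\rho\sin(\pi/\rho)/\pi$.
The maximum is at $\mu^{1/\rho}=(\rho-1)\sin(\pi/\rho)/\pi$, and equals
$\mu/(\rho-1)=C_\rho$.

In the second item, the lower bound is Lemma~\ref{lmm:width}. For the upper bound,
let $q$ be uniform on $\{1,\dots,T\}$ with
$T:=\lceil\lambda^{1-\varepsilon}+\lambda/(1-\lambda^{-2\varepsilon})\rceil$, and
let $\gamma$ be the indicator of $(T+\lambda^{1-\varepsilon},\infty)$.
Theorem~\ref{thm:main} gives cost zero, so
$L(\bs)\le T+\lambda^{1-\varepsilon}$.

In the third item, the lower bound follows from
$\lambda\le W(q_{\bp})\le\sum_ttq_{\bp}(t)\cdot\sum_{t\le|\M|}1/t$. For the upper
bound, put $T:=\lfloor\lambda^{1+\varepsilon}\rfloor$,
$s:=2\lambda/(\varepsilon\ln\lambda)^2$, and
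\begin{align*}
D_1:=\sum_{t=1}^T\frac1{t+s},\qquad D_2:=\sum_{t=1}^T\frac1{(t+s)^2},\qquad
q(t):=\frac1{D_2(t+s)^2}.
\end{align*}
For large $\lambda$, comparison with integrals gives
$\varepsilon\ln\lambda\le D_1\le2\ln\lambda$ and $1/(2s)\le D_2\le1/s$. Hence
$W(q)=D_1^2/D_2\ge2\lambda$, which implies Eq.~\eqref{eq:hyp} for large $\lambda$,
and $\sum_ttq(t)\le D_1/D_2\le4s\ln\lambda$. Theorem~\ref{thm:main} gives
$G_1(\bs)\le4s\ln\lambda+2\lambda^{1-\varepsilon}$.
\end{proof}

For example, the optimal second moment is asymptotic to $\lambda^2/\pi^2$. The
lower bounds above use only Lemma~\ref{lmm:width}. For the costs in the first two
items, coded channels are therefore asymptotically the easiest to guess among all
c-q channels with the same total fidelity.

When the orders of the subgroups divide one another, the construction loses
nothing, even at finite length.

\begin{thm}[Exact threshold]
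\label{thm:exact}
For any prime $p$, any $(\A,c)$-coded channel $\bs$ with $|\A|$ a power of $p$, and
any integer $k\ge0$, one has $L(\bs)\le p^k$ if and only if $\lambda\le p^k$.
\end{thm}

\begin{proof}
Necessity follows from Lemma~\ref{lmm:width}. Suppose that $\lambda\le T:=p^k$, and
put $f:=\max(b-T,0)$ and $g:=\max(T-b,0)$. Then $\E g-\E f=T-\lambda\ge0$. If
$f=0$, the flat schemes in Eq.~\eqref{eq:erasure} suffice. Otherwise, let $\kappa$
be given by Lemma~\ref{lmm:pair}.

For $(S',S)$ in the support of $\kappa$, one has $b'<T<b$, where $b':=b(S')$ and
$b:=b(S)$. Since $b'$ is a power of $p$, it divides $T$. Take the scheme of
Lemma~\ref{lmm:merge} with $q$ uniform on $\{1,\dots,T\}$, so that $\ell=T$, and
give it the weight
\begin{align*}
\kappa(S',S)\,\frac{(b-b')\,\E f}{(b-T)(T-b')} .
\end{align*}
By Eq.~\eqref{eq:merge}, each $S$ with $b(S)>T$ receives the total coefficient
$\sum_{S'}\kappa(S',S)\,\E f/f(S)=P(S)$. Each $S'$ with $b(S')<T$ receives
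$\sum_S\kappa(S',S)\,\E f/g(S')=P(S')\,\E f/\E g\le P(S')$. The rest of
Eq.~\eqref{eq:erasure} is realized by flat schemes of subgroups of order at most
$T$. None of these schemes uses more than $T$ queries.
\end{proof}

\subsection{The qubit case}
\label{sec:qubit}

In this section $\bs$ has two messages, sent as pure states with overlap
$c\in(0,1)$. Alice may choose any string of $N$ messages. The resulting channel
$\bs^{\otimes N}$ is the coded channel with $\M=\mathbb{Z}_2^N$ and
$\lambda=(1+c)^N$, so Theorems~\ref{thm:closed} and~\ref{thm:exact} specialize as
follows.

\begin{cor}[Two pure states]
\label{cor:qubit}
For any $c\in(0,1)$ and any $\rho>1$, as $N\to\infty$ one has
\begin{align*}
G_\rho(\bs^{\otimes N})&=(C_\rho+o(1))(1+c)^{\rho N},\\
G_1(\bs^{\otimes N})&=\Theta\big((1+c)^N/N\big),\\
L(\bs^{\otimes N})&=(1+o(1))(1+c)^N .
\end{align*}
Moreover, $\lceil\log_2L(\bs^{\otimes N})\rceil=\lceil N\log_2(1+c)\rceil$ for
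every $N$.
\end{cor}

By the correspondence between measurements and schemes, $L(\bs^{\otimes N})$ is the
coherence rank of $\omega^{\otimes N}$, where
$\omega:=\frac12\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$. That
is, it is the least $L$ such that $\omega^{\otimes N}$ is a mixture of vectors with
at most $L$ nonzero entries. Corollary~\ref{cor:qubit} thus answers the question of
Ref.~\cite{YC19} up to a factor $1+o(1)$. It shows that the regularized zero-error
coherence cost of $\omega$ is $\log_2(1+c)$ for every $c\in(0,1)$.

It remains to treat the moments $\rho<1$ and to compare with separable
measurements, whose effects are sums of $N$-fold tensor products of positive
operators. Let $\xi:=(1-\sqrt{1-c^2})/2$ be the minimum error probability for one
use of $\bs$, and let
\begin{align*}
Q_\rho:=\begin{cases}
\big(\xi^{1/(1+\rho)}+(1-\xi)^{1/(1+\rho)}\big)^{1+\rho}&\text{if }0<\rho\le1,\\
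1-c+2^\rho c&\text{if }\rho\ge1.
\end{cases}
\end{align*}
Both expressions equal $1+c$ at $\rho=1$. We write
$\|v\|_a:=(\sum_m|v(m)|^a)^{1/a}$ for any $a>0$.

\begin{lmm}[Two-point inequality]
\label{lmm:twopoint}
For any $\rho>0$ there exists a matrix
$K=\left(\begin{smallmatrix}\alpha&\beta\\\beta&\alpha\end{smallmatrix}\right)$,
with $\alpha,\beta\ge0$ and $\alpha+\beta c=Q_\rho$, such that
$|v^\dagger Kv|\le\|v\|_{2/(1+\rho)}^2$ for all $v\in\mathbb{C}^2$. If $\rho\le1$,
then $K$ is positive semidefinite.
\end{lmm}

\begin{proof}
Put $r:=1+\rho$. By homogeneity, symmetry, and continuity, and because
$\alpha,\beta\ge0$, it is enough to consider $v=(e^{rs/2},e^{-rs/2})$ with
$s\ge0$. The inequality then reads $\alpha x+\beta\le h(x)$ for $x\ge1$, where
$h(\cosh rs):=(2\cosh s)^r/2$. One has
\begin{align*}
h'(\cosh rs)=\frac{(2\cosh s)^{r-1}\sinh s}{\sinh rs},
\end{align*}
which tends to $2^\rho/r$ as $s\to0$ and to $1$ as $s\to\infty$. Its logarithmic
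derivative with respect to $s$ is
\begin{align*}
\frac{(2-r)\sinh rs-r\sinh((2-r)s)}{2\sinh s\,\cosh s\,\sinh rs}.
\end{align*}
Since $\sinh(y)/y$ increases for $y>0$, this has the sign of $2-r$. Thus $h$ is
convex for $\rho\le1$ and concave for $\rho\ge1$.

If $\rho\ge1$, then $h'\ge1$ and $h(1)=2^\rho$, so we can take $\alpha=1$ and
$\beta=2^\rho-1$.

If $\rho\le1$, let $\alpha x+\beta$ be the tangent to $h$ at $x=1/c$. At that point
$\xi=e^{-rs}/(2\cosh rs)$, so $\alpha+\beta c=c\,h(1/c)=Q_\rho$. Convexity gives
$2^\rho/r\le\alpha\le1$. Hence $\beta\ge0$, because $Q_\rho\ge1$. Also
$\beta\le\alpha$, because $\alpha+\beta\le h(1)=2^\rho\le2\alpha$.
\end{proof}

We mark with the superscript ``sep'' the quantities obtained when Bob is
restricted to separable measurements.

\begin{thm}[All moments]
\label{thm:qubit}
For any c-q channel $\bs$ with two pure states of overlap $c\in(0,1)$, one has
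\begin{align*}
\lim_{N\to\infty}\frac1N\ln G_\rho(\bs^{\otimes N})=\begin{cases}
\ln Q_\rho&\text{if }0<\rho\le1,\\
\rho\ln(1+c)&\text{if }\rho\ge1,
\end{cases}
\end{align*}
whereas $\lim_N\frac1N\ln G_\rho^{\rm sep}(\bs^{\otimes N})=\ln Q_\rho$ for every
$\rho>0$. Moreover, for every $N$,
\begin{align*}
L^{\rm sep}(\bs^{\otimes N})=2^N,\qquad
G_1^{\rm sep}(\bs^{\otimes N})\ge\frac{(1+c)^N}{400\sqrt N}.
\end{align*}
\end{thm}

\begin{proof}
Put $a:=2/(1+\rho)$, and let $(v_i,\bn_i)$ be the scheme of a measurement. If the
measurement is separable, the $v_i$ can be taken to be product vectors.

We claim that $v^\dagger K^{\otimes N}v\le\|v\|_a^2$ whenever $v$ is a product
vector or $\rho\le1$. For product vectors this follows by multiplying the
inequalities of Lemma~\ref{lmm:twopoint}. For $\rho\le1$, that lemma says that
$K^{1/2}$ is a contraction from $\ell_a$ to $\ell_2$, with $1\le a\le2$. Tensor
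products of such contractions are again contractions, by Minkowski's inequality
(see Lemma~2 of Ref.~\cite{Bec75}).

In either case, summing over $i$ and using
$\sum_iv_iv_i^\dagger=(2\omega)^{\otimes N}$ gives
\begin{align}
\label{eq:norms}
2^{-N}\sum_i\|v_i\|_a^2\ge(\Tr[K\omega])^N=Q_\rho^N .
\end{align}
As in Ref.~\cite{Ari96}, H\"older's inequality gives
\begin{align*}
\sum_tt^\rho|v_i(\bn_i(t))|^2\ge(1+N\ln2)^{-\rho}\,\|v_i\|_a^2 .
\end{align*}
Hence the cost, averaged over the messages, is at least
$(1+N\ln2)^{-\rho}Q_\rho^N$.

Product measurements achieve cost at most $Q_\rho^N$ at every message. For
$\rho\ge1$, the unambiguous measurement costs at most $\E\,2^{\rho|S|}=Q_\rho^N$.
For $\rho\le1$, the minimum-error measurement returns the message with each bit
flipped independently with probability $\xi$. Let $\nu$ be the law of the flip
pattern, and query the patterns in order of decreasing probability. Pattern $z$
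then has rank at most $\sum_{z'}(\nu(z')/\nu(z))^{1/(1+\rho)}$, which gives cost at
most $Q_\rho^N$~\cite{Ari96}. This proves the separable exponent for all $\rho$ and
the unrestricted one for $\rho\le1$. For $\rho>1$, the unrestricted exponent
follows from Corollary~\ref{cor:qubit}.

Next, suppose that a separable measurement never needs more than $L$ queries. Then
each $v_i$ has at most $L$ nonzero entries, so $\|v_i\|_a^2\le L^\rho\|v_i\|_2^2$.
For $\rho\ge1$, Eq.~\eqref{eq:norms} gives $L^\rho\ge(2^\rho c)^N$. Letting
$\rho\to\infty$ gives $L\ge2^N$.

Finally, let $v\ne0$ be a product vector and put $u(m):=|v(m)|/\|v\|_1$. Under the
product distribution $u$, the variable $-\ln u(m)$ has variance at most $2N$,
because $y\ln^2y\le1$ on $[0,1]$. Let $\mu_k$ be the mass of the level
$\{m:k\le-\ln u(m)<k+1\}$. By Chebyshev's inequality, at most
$4\sqrt N+2\le6\sqrt N$ levels carry at least half of the mass, so
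$\sum_k\mu_k^2\ge1/(24\sqrt N)$.

Level $k$ has at least $\mu_ke^k$ elements. In any numbering their ranks sum to at
least $(\mu_ke^k)^2/2$, and each of them has $u(m)>e^{-k-1}$. Therefore
\begin{align*}
\sum_tt\,|v(\bn(t))|^2\ge\|v\|_1^2\sum_k\frac{\mu_k^2}{2e^2}
\ge\frac{\|v\|_1^2}{400\sqrt N}.
\end{align*}
Summing over the scheme and using Eq.~\eqref{eq:norms} at $\rho=1$ proves the last
claim.
\end{proof}

For $\rho>1$, strict convexity gives $(1+c)^\rho<1-c+2^\rho c$, so entangled
measurements have an exponential advantage at every overlap $c\in(0,1)$. For the
ordinary guesswork, $\rho=1$, Corollary~\ref{cor:qubit} and
Theorem~\ref{thm:qubit} show an advantage of order at least $\sqrt N$.

The exponent has a corner at $\rho=1$. Its left derivative there is the Shannon
entropy of the distribution proportional to $(\sqrt\xi,\sqrt{1-\xi})$. Its right
derivative, $\ln(1+c)$, is the collision entropy of the same distribution, which is
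strictly smaller. The exponent is therefore not convex in $\rho$, whereas
Ar{\i}kan's exponent is convex for every classical source with side information.

\section{Conclusion and outlooks}
\label{sec:conclusion}

For group codes over equiangular pure states with positive overlap, we showed that
one value of the weight enumerator governs the adversarial guesswork. For fixed
alphabet and overlap and large $\lambda$, it determines every moment of order
$\rho>1$, including the constant, as well as the number of queries that guarantees
success. For many uses of a channel with two pure states, we found the exponent of
every positive moment.

These formulas do not hold for all covariant channels. Take $N$ uses of the
tetrahedral qubit channel, for which $\lambda=(1+\sqrt3)^N$. Any two of its four
states span the qubit, so by induction every nonzero vector overlaps with at least
$3^N$ of the product states. Hence $L\ge3^N$, which is exponentially larger than
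$\lambda$. It would be interesting to characterize the channels for which
Lemma~\ref{lmm:width} is asymptotically the only constraint.

Within our family, we have not determined the constant at $\rho=1$, nor the moments
$\rho<1$ of general codes. Codes without a group structure and mixed letter states
also remain open. Lastly, our measurements rely on a coupling whose existence is
proved abstractly, and we do not know for which codes they can be implemented
efficiently.

\end{document}
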